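\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\sP{\mathcal{P}}
\def\Pac{\mathcal{P}_{\mathrm{ac}}}
\def\sS{\mathcal{S}}
\def\sU{\mathcal{U}}
\def\sN{\mathcal{N}}
\def\ep{\varepsilon}
\def\Id{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dom}{dom}

\title{Spurious Fixed Points of Gradient Descent for Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein barycenters are often computed by repeatedly averaging optimal transport maps, which is gradient descent in Wasserstein space. The general convergence theorem for this method assumes that its stationary point, or Karcher mean, is unique. Zemel and Panaretos conjectured uniqueness for inputs with smooth positive densities. We show that the conjecture is true exactly when the dimension is one or there are at most two inputs. In all other cases there is an open set of smooth positive inputs on which gradient descent misses the barycenter from \emph{every} smooth positive initial density, for all step sizes in $(0,1]$. Stochastic gradient descent misses it almost surely. The same failure occurs for seven strongly log-concave inputs in the plane that are arbitrarily close to Gaussian. For exactly Gaussian inputs, we prove convergence from every absolutely continuous initialization. For nearly Gaussian inputs, we bound the relative suboptimality of every Karcher mean independently of dimension and conditioning.
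\end{abstract}

\section{Introduction}

Wasserstein barycenters \citep{agueh2011} are a standard way to average probability distributions. A basic method for computing them transports the current estimate optimally to each input, averages the transport maps, and moves the estimate along the averaged map. This is the fixed-point iteration of \citet{alvarez2016} and the Procrustes algorithm of \citet{zemel2019}, who identified it as gradient descent in Wasserstein space. It has a stochastic version \citep{backhoff2022} and underlies neural barycenter solvers \citep{korotin2022}.

The method is well understood when the inputs \emph{and the initialization} are Gaussian. It is then a recursion on covariance matrices, and it converges linearly \citep{chewi2020,altschuler2021,afham2026}. For general inputs, the basic guarantee is that limit points are stationary. Stationary points other than the barycenter exist for inputs with disconnected supports \citep{alvarez2016}. For inputs with smooth positive densities, \citet[Theorem 2]{zemel2019} proved that a stationary point is the barycenter provided that it, too, has a smooth positive density. They conjectured that the assumption on the inputs alone makes the stationary point unique. That would give a positive answer to the following question:
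\begin{quote}
\centering
\textit{Does gradient descent in Wasserstein space find the barycenter\\ of smooth, everywhere positive densities?}
\end{quote}

We decide the conjecture for every dimension $d$ and every number $N$ of inputs. Our \textbf{contributions} are as follows.
\begin{enumerate}[noitemsep]
\item \textbf{Failure from every smooth positive initialization.} For all $d\ge2$ and $N\ge3$ we construct an open set of inputs with infinitely many stationary points. On the smooth positive inputs in this set, neither gradient descent nor stochastic gradient descent converges to the barycenter from any smooth positive density (Theorem~\ref{thm:three}).
\item \textbf{Failure under strong log-concavity.} The same holds for seven planar inputs whose log-densities have Hessians within a factor $1\pm\theta$ of constant matrices, for any $\theta>0$ (Theorem~\ref{thm:seven}).
\item \textbf{Uniqueness for two inputs.} The conjecture holds for $N=2$, with no smoothness assumption (Theorem~\ref{thm:two}).
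\item \textbf{Uniqueness for Gaussian inputs.} Gaussian inputs have only one stationary point among all absolutely continuous measures. For inputs as in item 2, in any dimension, every stationary point is optimal up to $O(\theta)$ times the average variance of the inputs (Theorem~\ref{thm:gauss}).
\end{enumerate}

\paragraph{Notation and definitions.}
Let $\sP_2$ be the set of probability measures on $\R^d$ with finite second moment, and let $W_2$ be the quadratic Wasserstein distance. The absolutely continuous members of $\sP_2$ form $\Pac$. Those with a $C^\infty$ density that is positive on all of $\R^d$ form $\sS$. We write $|\cdot|$ for the Euclidean norm, $T_\#\nu$ for a push-forward, and $\preceq$ for the Loewner order. For $\nu\in\Pac$, $T_{\nu\to\mu}$ is the optimal transport map from $\nu$ to $\mu$. A convex function $\varphi$ has conjugate $\varphi^*$, subdifferential $\partial\varphi$ and domain $\dom\varphi$. A \emph{potential from $\nu$ to $\mu$} is a lower semicontinuous convex function whose subdifferential graph contains the support of a coupling of $\nu$ and $\mu$.

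\section{Barycenter Functional in Wasserstein Space}

Fix weights $w_1,\dots,w_N>0$ with sum one. A barycenter of the inputs $\mu_1,\dots,\mu_N\in\sP_2$ is a minimizer over $\sP_2$ of
\begin{equation}\label{eq:F}
F(\nu):=\frac12\sum_{i=1}^N w_i\,W_2^2(\nu,\mu_i).
\end{equation}
For inputs in $\Pac$ the barycenter exists and is unique, and we denote it by $\nu_\star$. The Wasserstein gradient of $F$ at $\nu\in\Pac$ is $\Id-\sum_i w_iT_{\nu\to\mu_i}$.

\begin{definition}[Karcher mean]
A measure $\nu\in\Pac$ is a \emph{Karcher mean} of the inputs if $\sum_i w_iT_{\nu\to\mu_i}(x)=x$ for $\nu$-almost every $x$.
\end{definition}

\begin{algorithm}[h]
\caption{Averaging of optimal transport maps}\label{alg:gd}
\begin{algorithmic}[1]
\REQUIRE Initialization $\nu_0$, step sizes $\eta_t\in(0,1]$, probability vectors $\omega_t\in\R^N$
\FOR{$t=0,1,2,\dots$}
\STATE $S_t\gets(1-\eta_t)\,\Id+\eta_t\sum_{i=1}^N\omega_{t,i}\,T_{\nu_t\to\mu_i}$
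\STATE $\nu_{t+1}\gets(S_t)_\#\nu_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:gd} covers the usual variants of the method. We call its schedule \emph{admissible} if the series $\sum_t\eta_t(\omega_t-w)$ converges in $\R^N$. \emph{Gradient descent} is the case $\omega_t=w$, which is admissible for any step sizes. The \emph{fixed-point iteration} is gradient descent with $\eta_t=1$. In \emph{stochastic gradient descent}, the $\omega_t$ are independent with mean $w$ and the step sizes are deterministic with $\sum_t\eta_t^2<\infty$. The partial sums of the series then form an $L^2$-bounded martingale, so the schedule is almost surely admissible.

Our counterexamples rest on the following mechanism. By duality, there are potentials $\varphi_i$ from $\nu_\star$ to $\mu_i$ such that $\nu_\star$ is concentrated on the global maximizers of
\begin{equation}\label{eq:Phi}
\Phi(x):=\sum_{i=1}^N w_i\varphi_i(x)-\tfrac12|x|^2 .
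\end{equation}
When $\nu_t$ is close to $\nu_\star$, each particle approximately performs gradient ascent on $\Phi$. Suppose that $\Phi$ has a nondegenerate local maximum that is not global. Particles near it never leave, although the barycenter has no mass there. A smooth positive density remains positive at all finite times, so some mass is always caught, and convergence to $\nu_\star$ is impossible.

The difficulty is that this local maximum lies outside the support of the barycenter, where transport maps are in general unstable. We place it in a region crossed by segments whose two endpoints lie in the support and are sent to the same point. Monotonicity then determines the maps throughout the region, and does so stably.

\section{Gradient Descent in Wasserstein Space: Failure and Convergence}

\subsection{Failure of Convergence}

Our first result disproves the conjecture for three or more inputs.

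\begin{theorem}[Three inputs]\label{thm:three}
Let $d\ge2$ and $N\ge3$, and fix any weights. There are compactly supported measures $\mu_1^\circ,\dots,\mu_N^\circ$ and $\delta>0$ such that the following hold for all inputs $\mu_i\in\Pac$ with $\max_iW_2(\mu_i,\mu_i^\circ)<\delta$.
\begin{enumerate}
\item If some input has a bounded density, then there is an infinite sequence of Karcher means whose objective values decrease strictly to $F(\nu_\star)$.
\item If all inputs belong to $\sS$, then for every $\nu_0\in\sS$ and every admissible schedule, the iterates of Algorithm~\ref{alg:gd} do not converge weakly to $\nu_\star$. For gradient descent, moreover, $\inf_tF(\nu_t)>F(\nu_\star)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The neighborhood in Theorem~\ref{thm:three} contains tuples of finite Gaussian mixtures. It also contains tuples of smooth densities that are bounded above and below on a common ball. Thus the conjecture fails both on $\R^d$ and on a bounded convex domain. Part 2 covers initialization at any nondegenerate Gaussian, at any input, and at any mixture of the inputs. Part 1 shows that no Polyak--\L{}ojasiewicz inequality holds on $\{\nu\in\Pac:F(\nu)<F(\nu_\star)+\Delta\}$, however small $\Delta>0$ is.
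\end{remark}

One might hope to restore convergence by assuming log-concavity. The next definition is much more restrictive.

\begin{definition}[Nearly Gaussian measure]
Let $0\le\theta<1$ and $A\succ0$. A probability measure is \emph{$\theta$-Gaussian with scale $A$} if it has density $e^{-V}$, where $V\in C^\infty(\R^d)$ satisfies
\[
(1-\theta)A^{-1}\preceq\nabla^2V(x)\preceq(1+\theta)A^{-1}\qquad\text{for all }x\in\R^d .
\]
\end{definition}

Such measures are strongly log-concave, belong to $\sS$, and have bounded densities. The $0$-Gaussian measures are the nondegenerate Gaussians.

\begin{theorem}[Nearly Gaussian inputs]\label{thm:seven}
Let $d=2$ and $N\ge7$, and fix any weights. For every $\theta\in(0,1)$ there are $\theta$-Gaussian inputs for which both conclusions of Theorem~\ref{thm:three} hold.
\end{theorem}

\subsection{Convergence Guarantees}

We next show that neither the condition $N\ge3$ in Theorem~\ref{thm:three} nor the condition $\theta>0$ in Theorem~\ref{thm:seven} can be relaxed.

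\begin{theorem}[Two inputs]\label{thm:two}
Let $N=2$ and $\mu_1,\mu_2\in\Pac$. Suppose that $\mu_1$ is concentrated on an open convex set on which its density is positive almost everywhere. Then every Karcher mean equals $\nu_\star$. If in addition one input has a bounded density, the fixed-point iteration converges to $\nu_\star$ in $W_2$ from every $\nu_0\in\Pac$.
\end{theorem}

\begin{remark}
Uniqueness is immediate for $N=1$. It is classical for $d=1$, where one step of the iteration averages the quantile functions of the inputs. Theorems~\ref{thm:three} and~\ref{thm:two} therefore show that the conjecture holds if and only if $d=1$ or $N\le2$. Theorem~\ref{thm:two} also shows that spurious Karcher means need not survive smoothing: with two inputs, arbitrarily little Gaussian noise removes all of them.
\end{remark}

\begin{theorem}[Suboptimality of Karcher means]\label{thm:gauss}
Let $d,N\ge1$ and $0\le\theta<1$, and let each $\mu_i$ be $\theta$-Gaussian with scale $A_i$. Every Karcher mean $\nu$ satisfies
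\[
F(\nu)-F(\nu_\star)\le\frac{\theta}{(1-\theta)^2}\sum_{i=1}^Nw_i\tr A_i .
\]
For the fixed-point iteration started at any $\nu_0\in\Pac$, the same bound holds for $\lim_tF(\nu_t)-F(\nu_\star)$. If the inputs are Gaussian, then $\nu_\star$ is the only Karcher mean and $W_2(\nu_t,\nu_\star)\to0$.
\end{theorem}

\begin{remark}
The Gaussian results of \citet{alvarez2016}, \citet{chewi2020} and \citet{altschuler2021} keep the iterates in a finite-dimensional family. Theorem~\ref{thm:gauss} excludes non-Gaussian stationary points as well, including those with disconnected support.
\end{remark}

\section{Conclusion}

Smooth positive inputs guarantee a unique Karcher mean exactly when $d=1$ or $N\le2$. Outside these cases, averaging transport maps can fail from every smooth positive initialization. Gaussian inputs guarantee global convergence, but no relative tolerance $\theta>0$ around them does.

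Our negative results are qualitative: the limiting gap depends on the initialization and may be small. The scale matrices in Theorem~\ref{thm:seven} are ill-conditioned, and we do not know whether fewer than seven log-concave inputs can fail. We also leave open the rate of convergence in Theorems~\ref{thm:two} and~\ref{thm:gauss}.

\begin{thebibliography}{99}\small

\bibitem[Afham(2026)]{afham2026}
A.~Afham. Projected Riemannian gradient descent for the Bures--Wasserstein barycenter: dimension-independent linear convergence at unit step size. arXiv:2609.03762, 2026.

\bibitem[Agueh and Carlier(2011)]{agueh2011}
M.~Agueh and G.~Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.}, 43(2), 2011.

\bibitem[Altschuler et~al.(2021)]{altschuler2021}
J.~M. Altschuler, S.~Chewi, P.~Gerber, and A.~J. Stromme. Averaging on the Bures--Wasserstein manifold: dimension-free convergence of gradient descent. \emph{NeurIPS}, 2021. Revised version at arXiv:2106.08502.

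\bibitem[\'Alvarez-Esteban et~al.(2016)]{alvarez2016}
P.~C. \'Alvarez-Esteban, E.~del Barrio, J.~A. Cuesta-Albertos, and C.~Matr\'an. A fixed-point approach to barycenters in Wasserstein space. \emph{J. Math. Anal. Appl.}, 441(2), 2016.

\bibitem[Backhoff-Veraguas et~al.(2022)]{backhoff2022}
J.~Backhoff-Veraguas, J.~Fontbona, G.~Rios, and F.~Tobar. Stochastic gradient descent for barycenters in Wasserstein space. arXiv:2201.04232, 2022.

\bibitem[Brascamp and Lieb(1976)]{brascamp1976}
H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22(4), 1976.

\bibitem[Caffarelli(1992)]{caffarelli1992}
L.~A. Caffarelli. The regularity of mappings with a convex potential. \emph{J. Amer. Math. Soc.}, 5(1), 1992.

\bibitem[Chewi et~al.(2020)]{chewi2020}
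S.~Chewi, T.~Maunu, P.~Rigollet, and A.~J. Stromme. Gradient descent algorithms for Bures--Wasserstein barycenters. \emph{COLT}, 2020.

\bibitem[Chizat and Bach(2018)]{chizat2018}
L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.

\bibitem[Cordero-Erausquin and Figalli(2019)]{cordero2019}
D.~Cordero-Erausquin and A.~Figalli. Regularity of monotone transport maps between unbounded domains. \emph{Discrete Contin. Dyn. Syst.}, 39(12), 2019.

\bibitem[Cozzi and Santambrogio(2025)]{cozzi2025}
G.~Cozzi and F.~Santambrogio. Long-time asymptotics of the sliced-Wasserstein flow. \emph{SIAM J. Imaging Sci.}, 18(1), 2025.

\bibitem[Knott and Smith(1994)]{knott1994}
M.~Knott and C.~S. Smith. On a generalization of cyclic monotonicity and distances among random vectors. \emph{Linear Algebra Appl.}, 199, 1994.

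\bibitem[Korotin et~al.(2022)]{korotin2022}
A.~Korotin, V.~Egiazarian, L.~Li, and E.~Burnaev. Wasserstein iterative networks for barycenter estimation. \emph{NeurIPS}, 2022.

\bibitem[Kushner and Yin(2003)]{kushner2003}
H.~J. Kushner and G.~G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, second edition, 2003.

\bibitem[Logan and Shepp(1975)]{logan1975}
B.~F. Logan and L.~A. Shepp. Optimal reconstruction of a function from its projections. \emph{Duke Math. J.}, 42(4), 1975.

\bibitem[McCann(1997)]{mccann1997}
R.~J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 128(1), 1997.

\bibitem[Santambrogio and Wang(2016)]{santambrogio2016}
F.~Santambrogio and X.-J. Wang. Convexity of the support of the displacement interpolation: counterexamples. \emph{Appl. Math. Lett.}, 58, 2016.

\bibitem[Sra(2026)]{sra2026}
S.~Sra. The $p$-Bures--Wasserstein distance via $3\times3$ block matrices (with application to $p$-Bures--Wasserstein barycenters). arXiv:2610.15889, 2026.

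\bibitem[Villani(2009)]{villani2009}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Wang et~al.(2026)]{wang2026}
X.~Wang, Z.~Jiang, Z.~Li, M.~Liu, Y.~Wang, and J.~Yang. Convergence and global optimality of Wasserstein--Fisher--Rao descent for Gaussian mixtures. arXiv:2611.14428, 2026.

\bibitem[Xu et~al.(2026)]{xu2026}
P.~Xu, C.~Zhu, and X.~Chen. A unified approach for computing Wasserstein barycenters of discrete and continuous measures. arXiv:2605.11270, 2026.

\bibitem[Zemel and Panaretos(2019)]{zemel2019}
Y.~Zemel and V.~M. Panaretos. Fr\'echet means and Procrustes analysis in Wasserstein space. \emph{Bernoulli}, 25(2), 2019.

\end{thebibliography}

\newpage
\appendix
\section{Appendix}

\subsection{Related Work}

The closest works are \citet{alvarez2016} and \citet{zemel2019}. Both prove that the fixed-point iteration converges to the barycenter when the Karcher mean is unique. \citet{backhoff2022} prove the analogous result for stochastic gradient descent and give a sufficient condition for uniqueness. Within the Gaussian family, \citet{chewi2020} prove a linear rate. \citet{altschuler2021} obtain a dimension-free rate for small steps, \citet{afham2026} obtains one for projected unit steps, and \citet{sra2026} treats a wider family of matrix distances. Our counterexamples concern Algorithm~\ref{alg:gd} only. The functional $F$ is convex along mixtures of measures, and other methods have global guarantees; see, for example, \citet{xu2026}.

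\citet{santambrogio2016} showed that a barycenter of measures with convex supports can have nonconvex support. Global convergence of Wasserstein gradient flows has also been studied for other objectives. \citet{chizat2018} use a well-spread initialization, together with homogeneity, to prove that limits are globally optimal. In our examples it is the spread of the initialization that prevents convergence. \citet{wang2026} exhibit failure of pure transport from a smooth density of full support when fitting Gaussian mixtures. \citet{cozzi2025} prove convergence of the sliced Wasserstein flow to a Gaussian target. That flow is related to ours, since the sliced objective is, up to scaling and a constant, a barycenter functional with inputs supported on lines.

Our proofs use several classical devices: Minty's monotonicity argument, perturbed iterates from stochastic approximation \citep{kushner2003}, the representation of polynomials by ridge functions \citep{logan1975}, almost-everywhere calculus for convex potentials \citep{mccann1997}, and quadratic dual bounds for Gaussian couplings \citep{knott1994}.

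\subsection{Preliminary Results}

We use the following published results.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:ot} A coupling of two measures in $\sP_2$ is optimal if and only if it is concentrated on a cyclically monotone set, equivalently on the subdifferential graph of a lower semicontinuous convex function. If $\nu\in\Pac$, then $T_{\nu\to\mu}=\nabla\varphi$ holds $\nu$-a.e.\ for any potential $\varphi$ from $\nu$ to $\mu$. A weak limit of optimal couplings is optimal if its marginals lie in $\sP_2$, and $W_2$ is weakly lower semicontinuous \citep[Chapters 5, 6 and 9]{villani2009}.

\item\label{F:dual} For inputs in $\Pac$ there is a unique barycenter $\nu_\star$. There are potentials $\hat\varphi_i$ from $\nu_\star$ to $\mu_i$ such that $\sum_iw_i\hat\varphi_i(x)\le|x|^2/2$ for all $x$, with equality $\nu_\star$-a.e.\ \citep[Propositions 3.5 and 3.8]{agueh2011}.

\item\label{F:limit} Suppose that the inputs and $\nu_0$ lie in $\Pac$ and that one input has a bounded density. Then the iterates of the fixed-point iteration lie in $\Pac$ and are relatively compact in $W_2$, and each limit point is a Karcher mean (\citealp[Theorem 3.6]{alvarez2016}; \citealp[Theorem 3]{zemel2019}).

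\item\label{F:reg} If $\nu,\mu\in\sS$, then $T_{\nu\to\mu}$ is a $C^\infty$ diffeomorphism of $\R^d$ \citep{caffarelli1992,cordero2019}.

\item\label{F:alex} A convex function $\varphi$ is twice differentiable at almost every interior point $x$ of its domain, in the sense that $y=\nabla\varphi(x)+\nabla^2\varphi(x)h+o(|h|)$ uniformly over $y\in\partial\varphi(x+h)$. On the interior of the domain, its distributional Hessian is $\nabla^2\varphi(x)\,dx$ plus a positive semidefinite singular measure \citep[Chapter 14]{villani2009}.

\item\label{F:poin} If a probability density $e^{-V}$ satisfies $\nabla^2V\succeq cI$ with $c>0$, then under it $\mathrm{Var}(f)\le c^{-1}\E|\nabla f|^2$ for every smooth Lipschitz $f$ \citep{brascamp1976}.
\end{enumerate}

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}[label=(\roman*),noitemsep]
\item Along gradient descent, $F(\nu_{t+1})\le F(\nu_t)$.
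\item If $F$ has a unique minimizer, then every minimizing sequence converges weakly to it.
\item If the inputs and $\nu_0$ lie in $\sS$, then every iterate of Algorithm~\ref{alg:gd} lies in $\sS$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $T_i=T_{\nu_t\to\mu_i}$ and $\bar T=\sum_iw_iT_i$. With norms in $L^2(\nu_t)$,
\[
2F(\nu_{t+1})\le\sum_iw_i\|S_t-T_i\|^2=(1-\eta_t)^2\|\Id-\bar T\|^2+\sum_iw_i\|T_i-\bar T\|^2\le2F(\nu_t).
\]

(ii) A minimizing sequence has bounded second moments, so it is tight and its weak limit points lie in $\sP_2$. By lower semicontinuity, each of them is a minimizer.

(iii) Let $\nu_t\in\sS$. By \ref{F:reg}, each $T_i$ is the gradient of a smooth function with positive definite Hessian. Since $T_i$ is onto, the conjugate of this function is finite everywhere, so the function grows superlinearly. The function $|x|^2/2$ has the same properties, and they are preserved by convex combinations. Hence $S_t$ is a smooth bijection with invertible derivative. Since also $S_t\in L^2(\nu_t)$, we get $\nu_{t+1}\in\sS$.
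\end{proof}

We now isolate the structure behind both counterexamples. The measures in the next definition may be singular. We show that $\rho$ is their barycenter (Lemma~\ref{lem:model}), that the transport maps are stable on $\Omega$ (Lemma~\ref{lem:pin}), and that convergence fails for all nearby inputs (Lemma~\ref{lem:trap}).

\begin{definition}[Trap]\label{def:trap}
A \emph{trap} consists of smooth convex functions $\varphi_1,\dots,\varphi_N$ on $\R^d$ with bounded Hessians, a measure $\rho\in\sP_2$, and an open convex set $\Omega$. With $\Phi$ as in \eqref{eq:Phi} and $\mu_i^\circ:=(\nabla\varphi_i)_\#\rho$, they are required to satisfy the following conditions.
\begin{enumerate}[label=(T\arabic*),noitemsep]
\item\label{T:max} $\Phi\le0$ on $\R^d$, and $\Phi=0$ on $\supp\rho$.
\item\label{T:unique} If $\rho'$ is concentrated on $\{\Phi=0\}$ and $(\nabla\varphi_i)_\#\rho'=\mu_i^\circ$ for all $i$, then $\rho'=\rho$.
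\item\label{T:pin} For every $x\in\Omega$ and every $i$, the point $x$ lies on a segment with endpoints $x^-,x^+\in\supp\rho$ such that $\nabla\varphi_i(x^-)=\nabla\varphi_i(x)=\nabla\varphi_i(x^+)$.
\item\label{T:local} There are $p,q\in\Omega$ with $\nabla\Phi(p)=0$, $\nabla^2\Phi(p)\prec0$ and $\Phi(q)>\Phi(p)$.
\end{enumerate}
\end{definition}

Repeating a function $\varphi_i$ and splitting its weight preserves these conditions. A construction for $N$ inputs with arbitrary weights therefore gives one for any larger number of inputs with arbitrary weights.

\begin{lemma}\label{lem:model}
In a trap, $(\Id,\nabla\varphi_i)_\#\rho$ is the only optimal coupling of $\rho$ and $\mu_i^\circ$, and $\rho$ is the only barycenter of $\mu_1^\circ,\dots,\mu_N^\circ$.
\end{lemma}

\begin{proof}
Write
\[
\tfrac12|x-y|^2=\big(\tfrac12|x|^2-\varphi_i(x)\big)+\big(\tfrac12|y|^2-\varphi_i^*(y)\big)+D_i(x,y),
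\]
where $D_i(x,y)=\varphi_i(x)+\varphi_i^*(y)-\langle x,y\rangle$. We have $D_i\ge0$, with equality exactly when $y=\nabla\varphi_i(x)$. Both $\varphi_i$ and $\varphi_i^*\circ\nabla\varphi_i$ grow at most quadratically. So for any coupling of $\nu\in\sP_2$ and $\mu_i^\circ$, the first two terms have finite integrals that depend only on the marginals. Taking $\nu=\rho$ proves the first claim.

Let $F^\circ$ be the functional \eqref{eq:F} for the inputs $\mu_i^\circ$, and let $\pi_i$ be an optimal coupling of $\nu$ and $\mu_i^\circ$. Then
\[
F^\circ(\nu)=C-\int\Phi\,d\nu+\sum_iw_i\int D_i\,d\pi_i ,
\]
with $C$ independent of $\nu$. By \ref{T:max}, $F^\circ\ge C=F^\circ(\rho)$. If $F^\circ(\nu)=C$, then $\nu$ is concentrated on $\{\Phi=0\}$ and $(\nabla\varphi_i)_\#\nu=\mu_i^\circ$ for all $i$. Hence $\nu=\rho$ by \ref{T:unique}.
\end{proof}

\begin{lemma}\label{lem:pin}
Fix a trap, a compact set $K\subset\Omega$ and $\kappa>0$. There are $\delta>0$ and a weakly open neighborhood $\sU$ of $\rho$ in $\sP_2$ with the following property. If $\nu\in\sU$, $W_2(\mu,\mu_i^\circ)<\delta$, and $\psi$ is a potential from $\nu$ to $\mu$, then $K$ lies in the interior of $\dom\psi$ and
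\[
|v-\nabla\varphi_i(z)|\le\kappa\qquad\text{for all }z\in K\text{ and }v\in\partial\psi(z).
\]
\end{lemma}

\begin{proof}
Fix $i$. Let $\nu^n\to\rho$ weakly and $\mu^n\to\mu_i^\circ$ in $W_2$, and let $\psi_n$ be a potential from $\nu^n$ to $\mu^n$. Since the weak topology is metrizable, it suffices to prove the conclusion for $\psi_n$ when $n$ is large.

The associated couplings are optimal and form a tight family. By \ref{F:ot} and Lemma~\ref{lem:model}, they converge weakly to $(\Id,\nabla\varphi_i)_\#\rho$. Every point in the support of the limit is a limit of points in their supports. Thus, for $x\in\Omega$ and $x^\pm$ as in \ref{T:pin}, there are points satisfying
\begin{equation}\label{eq:pins}
y_n^\pm\in\partial\psi_n(x_n^\pm),\qquad x_n^\pm\to x^\pm,\qquad y_n^\pm\to\nabla\varphi_i(x).
\end{equation}
Since $\dom\psi_n$ is convex, every $x\in\Omega$ is a limit of points of $\dom\psi_n$. Cover $K$ by finitely many closed balls, each in the interior of a simplex with vertices in $\Omega$. Approximating these vertices shows that $K$ lies in the interior of $\dom\psi_n$ for large $n$.

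Suppose that the asserted bound fails along a subsequence, at points $z_n\to z\in K$ with $v_n\in\partial\psi_n(z_n)$. For every $x\in\Omega$, monotonicity of $\partial\psi_n$ and \eqref{eq:pins} give
\begin{equation}\label{eq:mono}
\langle z_n-x_n^\pm,\;v_n-y_n^\pm\rangle\ge0 .
\end{equation}
If $(v_n)$ is unbounded, pass to a subsequence with $|v_n|\to\infty$ and $v_n/|v_n|\to e$. Then \eqref{eq:mono} gives $\langle z-x^\pm,e\rangle\ge0$. A convex combination gives $\langle z-x,e\rangle\ge0$ for all $x\in\Omega$, which is impossible because $z$ is interior to $\Omega$.

We may therefore assume that $v_n\to v$. Taking limits in \eqref{eq:mono} and the same convex combination gives
\[
\langle z-x,\;v-\nabla\varphi_i(x)\rangle\ge0\qquad\text{for all }x\in\Omega .
\]
Put $x=z-\tau e$ for an arbitrary unit vector $e$ and let $\tau\downarrow0$. This yields $v=\nabla\varphi_i(z)$, contradicting $|v_n-\nabla\varphi_i(z_n)|>\kappa$.
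\end{proof}

\begin{lemma}\label{lem:trap}
For every trap there is $\delta>0$ such that both conclusions of Theorem~\ref{thm:three} hold for all $\mu_i\in\Pac$ with $\max_iW_2(\mu_i,\mu_i^\circ)<\delta$.
\end{lemma}

\begin{proof}
\emph{Step 1: choice of constants.}
Put $G_i=\nabla\varphi_i$ and $G=\sum_iw_iG_i=\Id+\nabla\Phi$. By \ref{T:local}, there are $r>0$ and $a\in(0,1/2)$ such that $B:=\{x:|x-p|\le2r\}$ lies in $\Omega$ and $\nabla^2\Phi\preceq-2aI$ on $B$. The derivative of $G$ is positive semidefinite, so
\begin{equation}\label{eq:contract}
\Phi(z)\le\Phi(p)\quad\text{and}\quad|G(z)-p|\le(1-2a)|z-p|\qquad\text{for }z\in B.
\end{equation}
Let $K\subset\Omega$ be the convex hull of $B\cup\{q\}$. Choose $\kappa\in(0,ar]$ with $\kappa\,\mathrm{diam}(K)<\Phi(q)-\Phi(p)$, and take $\sU$ and $\delta$ from Lemma~\ref{lem:pin}.

The triangle inequality gives $|\sqrt{2F}-\sqrt{2F^\circ}|\le\max_iW_2(\mu_i,\mu_i^\circ)$ on $\sP_2$. Hence, along any sequence of inputs tending to $(\mu_i^\circ)$, the barycenters form a minimizing sequence for $F^\circ$. They converge weakly to $\rho$ by Lemmas~\ref{lem:model} and~\ref{lem:basic}(ii). After decreasing $\delta$, we therefore have $\nu_\star\in\sU$ for all inputs under consideration. Fix such inputs.

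\medskip\noindent
\emph{Step 2: the barycenter gives no mass to $B$.}
Let $\hat\varphi_i$ be as in \ref{F:dual} and put $\hat\Phi=\sum_iw_i\hat\varphi_i-|\cdot|^2/2$. By Lemma~\ref{lem:pin}, each $\hat\varphi_i-\varphi_i$ is $\kappa$-Lipschitz on the convex set $K$. For $x\in B$ it follows that
\[
\hat\Phi(q)-\hat\Phi(x)\ge\Phi(q)-\Phi(p)-\kappa\,\mathrm{diam}(K)>0 .
\]
Since $\hat\Phi(q)\le0$, we have $\hat\Phi<0$ on $B$. Thus $\nu_\star(B)=0$.

\medskip\noindent
\emph{Step 3: mass near $p$ stays in $B$.}
For an admissible schedule put $R_t=\sum_{s\ge t}\eta_s(\omega_s-w)$, so that $R_t\to0$. We claim that there is $\ep_0>0$ with the following property: if $\nu_t\in\sU\cap\Pac$ and $|R_t|\le\ep_0$ for all $t\ge t_0$, then
\begin{equation}\label{eq:mass}
\nu_t(B)\ge\nu_{t_0}\big(\{x:|x-p|\le r/2\}\big)\qquad\text{for all }t\ge t_0 .
\end{equation}
Follow a particle $x_{t+1}=S_t(x_t)$ with $|x_{t_0}-p|\le r/2$. For $\nu_{t_0}$-almost every starting point, all transport maps along its path are given by gradients of potentials. Define
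\[
z_t:=x_t+\sum_iR_{t,i}\,G_i(x_t).
\]
We prove by induction that $|z_t-p|\le r$ and $|z_t-x_t|\le r/2$, which together imply $x_t\in B$. Below, $C$ denotes constants that depend only on the trap and on $B$. Both bounds hold at $t_0$ if $\ep_0$ is small.

Suppose that they hold at time $t$. Lemma~\ref{lem:pin} gives
\[
x_{t+1}-x_t=\eta_t\Big(\sum_i\omega_{t,i}G_i(x_t)-x_t+e_t\Big),\qquad|e_t|\le\kappa .
\]
In particular $|x_{t+1}-x_t|\le C\eta_t\le C$, and so $|z_{t+1}-x_{t+1}|\le C\ep_0$. Using $R_t-R_{t+1}=\eta_t(\omega_t-w)$, we obtain
\[
z_{t+1}-z_t=\eta_t\big(G(x_t)-x_t+e_t\big)+\sum_iR_{t+1,i}\big(G_i(x_{t+1})-G_i(x_t)\big).
\]
The maps $G_i$ are Lipschitz and $|z_t-x_t|\le C\ep_0$. Therefore
\[
z_{t+1}=(1-\eta_t)z_t+\eta_tG(z_t)+\eta_te_t',\qquad|e_t'|\le\kappa+C\ep_0 .
\]
Choose $\ep_0$ so that $C\ep_0\le ar$ for each of these constants. Then $|z_{t+1}-x_{t+1}|\le r/2$, and \eqref{eq:contract} gives
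\[
|z_{t+1}-p|\le(1-2a\eta_t)r+2ar\eta_t=r .
\]
This completes the induction and proves \eqref{eq:mass}.

\medskip\noindent
\emph{Step 4: failure of convergence.}
Let the inputs and $\nu_0$ lie in $\sS$, and suppose that $\nu_t\to\nu_\star$ weakly. Since $\sU$ is open and contains $\nu_\star$, Step 3 applies for some $t_0$. The right side of \eqref{eq:mass} is positive by Lemma~\ref{lem:basic}(iii). Since $B$ is closed, $\nu_\star(B)\ge\limsup_t\nu_t(B)>0$, contrary to Step 2.

For gradient descent, $\inf_tF(\nu_t)=F(\nu_\star)$ would imply $\nu_t\to\nu_\star$ weakly, by Lemma~\ref{lem:basic}(i) and (ii). This proves conclusion 2.

\medskip\noindent
\emph{Step 5: spurious Karcher means.}
Suppose that some input has a bounded density. By Lemma~\ref{lem:basic}(ii), $\{F<F(\nu_\star)+\Delta\}\subset\sU$ for every sufficiently small $\Delta>0$. Start the fixed-point iteration at $\nu_0=\nu_\star*\sN(0,\sigma^2I)$, with $\sigma>0$ so small that $F(\nu_0)<F(\nu_\star)+\Delta$. All iterates lie in $\sU$ by Lemma~\ref{lem:basic}(i), and $R_t=0$. So \eqref{eq:mass} holds with $t_0=0$, and its right side is positive.

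By \ref{F:limit}, a subsequence converges in $W_2$ to a Karcher mean $\nu$. It satisfies $\nu(B)>0$, so $\nu\ne\nu_\star$, and hence $F(\nu_\star)<F(\nu)<F(\nu_\star)+\Delta$. Letting $\Delta\downarrow0$ proves conclusion 1.
\end{proof}

The positive results use the derivative of the stationarity equation.

\begin{lemma}\label{lem:second}
Let $\nu$ be a Karcher mean of inputs in $\Pac$, let $\varphi_i$ be a potential from $\nu$ to $\mu_i$, and put $\psi_i=\varphi_i^*$. Let $X\sim\nu$, $Y_i=\nabla\varphi_i(X)$ and $H_i=\nabla^2\varphi_i(X)$. Almost surely,
\[
\sum_iw_iH_i=I,\qquad H_i\succ0,\qquad\nabla\psi_i(Y_i)=X,\qquad\nabla^2\psi_i(Y_i)=H_i^{-1}.
\]
\end{lemma}

\begin{proof}
The laws of $X$ and $Y_i$ are absolutely continuous, and boundaries of convex sets are Lebesgue null. By \ref{F:alex}, $\varphi_i$ is almost surely twice differentiable at $X$, and $\psi_i$ at $Y_i$.

Let $E$ be the set where all $\varphi_i$ are twice differentiable and $\sum_iw_i\nabla\varphi_i(x)=x$. Almost surely, $X$ belongs to $E$ and is a Lebesgue density point of $E$. For $X+h\in E$, the expansion in \ref{F:alex} gives $(\sum_iw_iH_i-I)h=o(|h|)$. A set of density one at $X$ meets every open cone with apex $X$ arbitrarily close to $X$. Hence $\sum_iw_iH_i=I$.

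Since $X\in\partial\psi_i(Y_i)$, we have $\nabla\psi_i(Y_i)=X$. For small $h$, choose $y_h\in\partial\varphi_i(X+h)$. Then $y_h=Y_i+H_ih+o(|h|)$ and $X+h\in\partial\psi_i(y_h)$. Applying \ref{F:alex} to $\psi_i$ gives $h=\nabla^2\psi_i(Y_i)H_ih+o(|h|)$. Thus $\nabla^2\psi_i(Y_i)H_i=I$, which proves the remaining claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}

\begin{proof}
By Lemma~\ref{lem:trap}, it suffices to construct a trap with $N=3$ and compactly supported $\rho$. Write $x=(x',z)\in\R^2\times\R^{d-2}$, omitting $z$ when $d=2$. Let $a_1,a_2,a_3\in\R^2$ be unit vectors at mutual angles $2\pi/3$, and put $s_j=\langle a_j,x'\rangle$. Then
\[
s_1+s_2+s_3=0,\qquad s_1^2+s_2^2+s_3^2=\tfrac32|x'|^2 .
\]
Indices are read modulo $3$. We will construct smooth functions $h_j(s,z)$ with bounded Hessians and set
\begin{equation}\label{eq:three}
\varphi_j(x)=\frac1{w_j}\Big(\frac{s_j^2}3+\frac{|z|^2}6+\ep\,h_j(s_j,z)\Big),\qquad\text{so that}\qquad\Phi(x)=\ep\sum_{j=1}^3h_j(s_j,z).
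\end{equation}
For small $\ep>0$, the function in parentheses is strongly convex in $(s_j,z)$. Then $\varphi_j$ is convex and $\nabla\varphi_j(x)$ is an injective function of $(s_j,z)$.

\medskip\noindent
\emph{Step 1: an inequality that is tight along a curve.}
Put
\[
f(s)=\cos(4\pi s)-\cos(2\pi s)-3,\qquad\zeta(z)=\sum_{k=1}^{d-2}(1-\cos z_k),\qquad\lambda=200 .
\]
The function $f$ is even, and $f\le-1$, $f(0)=-3$, $f(1/2)=-1$ and $f''(0)<0$. Also $|f'|\le\lambda$ and $|f''|\le20\pi^2<\lambda$. Define
\[
g(r)=\min_{s\in\R}\Big\{-f(s)+\frac\lambda2(r-s)^2\Big\}.
\]
The unique minimizer solves $r=s-f'(s)/\lambda$. This equation defines a smooth diffeomorphism $s\mapsto r$ of $\R$, so $g$ is smooth. Moreover,
\begin{equation}\label{eq:gadget}
f(s)-\frac\lambda2\sigma^2+g(s+\sigma)\le0,\qquad\text{with equality if and only if }\sigma=-f'(s)/\lambda .
\end{equation}

\medskip\noindent
\emph{Step 2: six locations around the origin.}
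Choose numbers $L_{i,+}>0>L_{i,-}$ for $i=1,2,3$ whose six absolute values are $10^2,10^3,\dots,10^7$. Define
\[
E_j=\{0,\ L_{j-1,+},\ L_{j-1,-},\ -L_{j-2,+},\ -L_{j-2,-}\}.
\]
Distinct elements of $E_j$ are at least $100$ apart. Suppose that $\alpha_j\in E_j$ and $|\alpha_1+\alpha_2+\alpha_3|<9$. We claim that either all $\alpha_j$ vanish, or for some $i$ and some sign,
\begin{equation}\label{eq:node}
(\alpha_i,\alpha_{i+1},\alpha_{i+2})=(0,\ L_{i,\pm},\ -L_{i,\pm}).
\end{equation}
Indeed, in a nonzero triple the largest absolute value must occur twice, since otherwise the sum has absolute value at least $80$. These two entries are $\alpha_{i+1}=L_{i,\pm}$ and $\alpha_{i+2}=-L_{i,\pm}$. The third entry equals the sum, so it is zero.

\medskip\noindent
\emph{Step 3: the functions $h_j$.}
For $\alpha\in E_j$ define
\[
e_{j,\alpha}(s,z)=
\begin{cases}
f(s)-\zeta(z),&\alpha=0,\\
-\frac\lambda2(s-\alpha)^2+\zeta(z),&\alpha=L_{j-1,\pm},\\
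g(\alpha-s),&\alpha=-L_{j-2,\pm}.
\end{cases}
\]
Let $M>0$ bound every $|e_{j,\alpha}|$ on $\{|s-\alpha|\le3\}$. Take a smooth $\chi:\R\to[0,1]$, supported in $(-3,3)$ and equal to one on $[-2,2]$. Set
\[
h_j(s,z)=-3M+\sum_{\alpha\in E_j}\chi(s-\alpha)\big(e_{j,\alpha}(s,z)+3M\big).
\]
These functions are smooth with bounded Hessians. If $|s-\alpha|<3$, then $h_j\le e_{j,\alpha}\le M$, and $h_j=e_{j,\alpha}$ when $|s-\alpha|\le2$. If $s$ has distance at least $3$ from $E_j$, then $h_j=-3M$.

\medskip\noindent
\emph{Step 4: the maximizers of $\Phi$.}
If some $s_j$ has distance at least $3$ from $E_j$, then $\sum_jh_j\le-M<0$. Otherwise $|s_j-\alpha_j|<3$ for a triple as in Step 2. For the zero triple, $\sum_jh_j\le-3$. For the triple \eqref{eq:node}, put $\sigma=s_{i+1}-L_{i,\pm}$. Then $\alpha_{i+2}-s_{i+2}=s_i+\sigma$, and \eqref{eq:gadget} gives
\[
\sum_jh_j(s_j,z)\le f(s_i)-\frac\lambda2\sigma^2+g(s_i+\sigma)\le0 .
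\]
Thus $\Phi\le0$, and $\{\Phi=0\}$ is a disjoint union of six sets $\Gamma_{i,\pm}$, one for each triple \eqref{eq:node}. On $\Gamma_{i,\pm}$ we have
\begin{equation}\label{eq:curve}
s_{i+1}=L_{i,\pm}-f'(s_i)/\lambda .
\end{equation}
Conversely, every point satisfying \eqref{eq:curve} and $|s_i|\le1$ lies in $\Gamma_{i,\pm}$. Indeed, at such a point $|\sigma|\le1$ and $|s_i+\sigma|\le2$, so all three cutoffs equal one.

\medskip\noindent
\emph{Step 5: verification of Definition~\ref{def:trap}.}
Let $\rho$ be any probability measure whose support is the compact set $\{\Phi=0,\ |z|\le1\}$, and put
\[
\Omega=\{x:\ |s_1|,|s_2|,|s_3|<1,\ |z|<1\}.
\]
Condition \ref{T:max} follows from Step 4.

A measure $\rho'$ as in \ref{T:unique} gives $(s_j,z)$ the same law as $\rho$ does, for each $j$. Within $\{\Phi=0\}$, the set $\Gamma_{i,\pm}$ is characterized by $|s_{i+2}+L_{i,\pm}|<3$. On this set, $(s_{i+2},z)$ determines the point, because $-L_{i,\pm}-s_{i+2}=s_i-f'(s_i)/\lambda$ is strictly increasing in $s_i$. Hence $\rho'$ and $\rho$ agree on each $\Gamma_{i,\pm}$, which proves \ref{T:unique}.

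Given $x\in\Omega$ and $i$, let $x^\pm$ be the points that satisfy \eqref{eq:curve} and have the same $(s_i,z)$ as $x$. They lie in $\supp\rho$, and $\nabla\varphi_i$ takes the same value at all three points. The points are collinear and $s_{i+1}(x^-)<s_{i+1}(x)<s_{i+1}(x^+)$. This proves \ref{T:pin}.

Finally, $\Phi=\ep\big(\sum_jf(s_j)-3\zeta(z)\big)$ on $\Omega$. The point $p=0$ is a nondegenerate local maximum with $\Phi(p)=-9\ep$. The point $q$ with $(s_1,s_2,s_3)=(1/2,-1/2,0)$ and $z=0$ has $\Phi(q)=-5\ep$. This proves \ref{T:local}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:seven}}

\begin{proof}
It suffices to take $N=7$, since inputs may be repeated. Index the inputs by $b\in\{-3,\dots,3\}$, write $x=(u,v)$, and put $\ell_b(x)=u+bv$. With $c_0=22/28$ and $c_b=1/28$ for $b\ne0$, we have
\begin{equation}\label{eq:frame}
\sum_bc_b\,\ell_b(x)^2=|x|^2 .
\end{equation}

\medskip\noindent
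\emph{Step 1: a polynomial with a spurious minimum.}
Let
\[
P(u,v)=v^2(v-2)^2\Big(\tfrac14+u^2+(v-1)^2\Big).
\]
This polynomial is nonnegative and vanishes exactly on the lines $v=0$ and $v=2$. Its Taylor polynomial of order two at $p=(0,1)$ is $\frac14+u^2+\frac12(v-1)^2$.

By the Vandermonde determinant, the seven powers $\ell_b^n$ span the homogeneous polynomials of degree $n$, for each $n\le6$. Write the degree-$n$ part of $P$ as $\sum_bc_{n,b}\ell_b^n$ for $2\le n\le6$. It is divisible by $v^2$, so the coefficients of $u^n$ and $u^{n-1}v$ give $\sum_bc_{n,b}=\sum_bb\,c_{n,b}=0$. Thus the polynomials $P_b(s)=\sum_nc_{n,b}s^n$ satisfy
\begin{equation}\label{eq:ridge}
P=\sum_bP_b\circ\ell_b,\qquad\sum_bP_b\equiv0,\qquad\sum_bb\,P_b\equiv0 .
\end{equation}

\medskip\noindent
\emph{Step 2: making the Hessians bounded.}
Take $\chi\in C_c^\infty(\R)$ equal to one on $[-300,300]$, and put $Q=\sum_b(\chi P_b)\circ\ell_b$. Then $Q=P$ when $|u|+|v|\le100$. By \eqref{eq:ridge}, $Q(u,0)=\partial_vQ(u,0)=0$ for all $u$. Since $Q$ has bounded Hessian, $|Q|\le Mv^2$ for some $M>0$.

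Let $J$ be smooth and convex, with $J=0$ on $[-9,9]$ and $J''=1$ outside $[-10,10]$. Define
\[
D(u,v)=J(u+v)-2J(u)+J(u-v)=v^2\int_{-1}^1(1-|\tau|)\,J''(u+\tau v)\,d\tau .
\]
Then $D\ge0$, and $D=0$ when $|u|+|v|\le9$. Moreover, $D\ge v^2/2$ when $|u|+|v|\ge100$. To see this, consider the set of $\tau\in[-1,1]$ with $|u+\tau v|\le10$. It has length at most $1/2$ if $|v|\ge40$. It is empty if $|v|<40$, because then $|u|>60$.

Put $W=Q+4MD$. We have $W\ge P$ when $|u|+|v|\le100$, and $W\ge Mv^2$ elsewhere. Consequently:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $W\ge0$, and $\{W=0\}\subset\{v=0\}\cup\{v=2\}$;
\item $W=0$ on the line $v=0$, and $W=P$ when $|u|+|v|\le9$;
\item $W=\sum_bg_b\circ\ell_b$, where each $g_b$ is smooth and $g_b'''$ has compact support.
\end{enumerate}

\medskip\noindent
\emph{Step 3: the trap.}
For small $\ep>0$, the functions $k_b(s)=c_bs^2/2-\ep g_b(s)$ are strongly convex with bounded second derivatives. Let $\beta$ be a smooth probability density with support $[-7,7]$, and let $\delta_v$ denote the point mass at $v$. Set
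\[
\varphi_b=\frac{k_b\circ\ell_b}{w_b},\qquad\rho=(1-\ep)\,\sN(0,1)\otimes\delta_0+\ep\,\beta\otimes\delta_2,\qquad\Omega=(-1,1)\times(0,2).
\]
By \eqref{eq:frame}, $\Phi=-\ep W$, so (a) and (b) give \ref{T:max}.

The gradient $\nabla\varphi_b=w_b^{-1}k_b'(\ell_b)\,(1,b)$ is an injective function of $\ell_b$. Hence a measure $\rho'$ as in \ref{T:unique} gives each $\ell_b$ the same law as $\rho$ does. By (a), $\rho'-\rho=\sigma_0\otimes\delta_0+\sigma_2\otimes\delta_2$ for finite signed measures $\sigma_0,\sigma_2$ on $\R$. Their Fourier transforms satisfy
\[
\hat\sigma_0(\xi)+e^{2\mathrm{i}b\xi}\,\hat\sigma_2(\xi)=0\qquad\text{for }b=0,1 .
\]
Both transforms vanish for $\xi\notin\pi\mathbb Z$, and hence everywhere by continuity. This proves \ref{T:unique}.

For $(u,v)\in\Omega$, take $x^-=(u+bv,0)$ and $x^+=(u+b(v-2),2)$. These points have the same value of $\ell_b$ as $(u,v)$, which lies between them. They belong to $\supp\rho$ because $|u+b(v-2)|<7$. This proves \ref{T:pin}. On $\Omega$ we have $\Phi=-\ep P$, so \ref{T:local} holds with $p=(0,1)$ and $q=(0,v)$ for small $v>0$.

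\medskip\noindent
\emph{Step 4: the inputs are nearly Gaussian.}
Let $\gamma$ be the standard normal density. Under $\rho$, the variable $\ell_b$ has density
\[
e^{-U_0(s)}=\gamma(s)\Big(1-\ep+\ep\,\frac{\beta(s-2b)}{\gamma(s)}\Big).
\]
The quotient on the right is smooth with compact support. As $\ep\to0$, it follows that $U_0''=1+O(\ep)$ uniformly on $\R$, and that $U_0'$ stays bounded on compact sets.

Let $m=k_b'/c_b=\Id-\ep g_b'/c_b$, and let $n=m^{-1}$. By (c), $n'=1+O(\ep)$ uniformly, while $n''$ and $n'''$ are $O(\ep)$ and vanish outside a compact set independent of $\ep$. The variable $\xi_b=m(\ell_b)$ has density $e^{-U}$ with $U=U_0\circ n-\log n'$. Therefore, uniformly on $\R$,
\[
U''=(U_0''\circ n)\,(n')^2+(U_0'\circ n)\,n''-(\log n')''=1+O(\ep).
\]
Fix $\ep$ so small that $|U''-1|\le\theta$ for all seven values of $b$.

The measure $\mu_b^\circ$ is the law of $(c_b/w_b)\,\xi_b\,(1,b)$. Let $Z$ be an independent standard normal variable, and for $\sigma>0$ let $\mu_b$ be the law of
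\[
\frac{c_b}{w_b}\,\xi_b\,(1,b)+\sigma Z\,(-b,1).
\]
The pair $(\xi_b,Z)$ is $\theta$-Gaussian with scale $I$. So $\mu_b$, being an invertible linear image of its law, is $\theta$-Gaussian. Since $W_2(\mu_b,\mu_b^\circ)\le\sqrt{10}\,\sigma$, Lemma~\ref{lem:trap} applies when $\sigma$ is small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

\begin{proof}
Let $\nu$ be a Karcher mean, and use the notation of Lemma~\ref{lem:second}. Let $O$ be the open convex set in the statement. The convex set $\dom\psi_1$ contains almost every point of $O$, and so contains $O$.

By Lemma~\ref{lem:second}, $w_1H_1\preceq I$. Hence $\nabla^2\psi_1\succeq w_1I$ holds $\mu_1$-a.e., and thus Lebesgue-a.e.\ on $O$. The singular part of the distributional Hessian of $\psi_1$ is positive semidefinite by \ref{F:alex}. It follows that the continuous function
\[
h(y)=\frac1{w_2}\Big(\psi_1(y)-\frac{w_1}2|y|^2\Big)
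\]
has positive semidefinite distributional Hessian on $O$, and is therefore convex on $O$.

Since $X=w_1Y_1+w_2Y_2$, we have $\nabla h(Y_1)=(X-w_1Y_1)/w_2=Y_2$. By \ref{F:ot}, $(Y_1,Y_2)$ is an optimal coupling of $\mu_1$ and $\mu_2$, so
\[
2F(\nu)=w_1w_2\,\E|Y_1-Y_2|^2=w_1w_2\,W_2^2(\mu_1,\mu_2).
\]
On the other hand, every $\nu'\in\sP_2$ satisfies
\[
2F(\nu')\ge w_1w_2\big(W_2(\nu',\mu_1)+W_2(\nu',\mu_2)\big)^2\ge w_1w_2\,W_2^2(\mu_1,\mu_2).
\]
Hence $\nu=\nu_\star$. The convergence statement follows from \ref{F:limit}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

\begin{proof}
The mean of a Karcher mean $\nu$, like that of $\nu_\star$, is the weighted average of the input means. Centering all the measures therefore preserves the Karcher property and the gap $F(\nu)-F(\nu_\star)$. We assume that they are centered and use the notation of Lemma~\ref{lem:second}. Put
\[
\bar H_i=\E H_i,\qquad\Lambda=\sum_iw_i\tr(A_i\bar H_i^{-1}),\qquad m_2=\sum_iw_i\E|Y_i|^2,\qquad\tau=\frac1{1-\theta}\sum_iw_i\tr A_i .
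\]
Since $0\prec H_i\preceq I/w_i$, each $\bar H_i$ is finite and positive definite, and $\sum_iw_i\bar H_i=I$.

\medskip\noindent
\emph{Step 1: moment bounds.}
Let $e^{-V_i}$ be the density of $\mu_i$. The vector $\xi_i=A_i^{-1/2}Y_i$ has density $e^{-\tilde V_i}$ with $\|\nabla^2\tilde V_i-I\|_{\mathrm{op}}\le\theta$. Both $\xi_i$ and $\nabla\tilde V_i(\xi_i)$ have mean zero. Applying \ref{F:poin} to linear functionals of $\xi_i$ and of $\nabla\tilde V_i(\xi_i)-\xi_i$ gives
\begin{equation}\label{eq:moments}
\E\,Y_iY_i^\top\preceq\frac{A_i}{1-\theta},\qquad\E\,|A_i\nabla V_i(Y_i)-Y_i|^2\le\frac{\theta^2\tr A_i}{1-\theta}.
\end{equation}
Since $X=\sum_iw_iY_i$, we also have $\E|X|^2\le m_2\le\tau$.

\medskip\noindent
\emph{Step 2: a dual bound from the averaged Hessians.}
For all $x,y\in\R^d$,
\[
|x-y|^2\ge\langle x,(I-\bar H_i)x\rangle+\langle y,(I-\bar H_i^{-1})y\rangle .
\]
Integrate this against an optimal coupling of $\nu_\star$ and $\mu_i$, and sum with weights $w_i$. The terms in $x$ cancel, so \eqref{eq:moments} gives $2F(\nu_\star)\ge m_2-\Lambda/(1-\theta)$. Also $2F(\nu)=\sum_iw_i\E|X-Y_i|^2=m_2-\E|X|^2$. Hence
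\begin{equation}\label{eq:gap}
2\big(F(\nu)-F(\nu_\star)\big)\le\frac\Lambda{1-\theta}-\E|X|^2 .
\end{equation}

\medskip\noindent
\emph{Step 3: integration by parts.}
The function $\psi_i$ is finite on $\R^d$, because $\mu_i$ has a positive density. Let $\chi_R(y)=\chi(y/R)$, where $\chi:\R^d\to[0,1]$ is smooth, compactly supported, and equal to one near the origin. Test the distributional Hessian of $\psi_i$ against $\chi_Re^{-V_i}A_i$ and discard its singular part, which contributes a nonnegative amount. By \ref{F:alex} and Lemma~\ref{lem:second},
\[
\E\big[\chi_R(Y_i)\tr(A_iH_i^{-1})\big]\le\E\big[\chi_R(Y_i)\langle A_i\nabla V_i(Y_i),X\rangle\big]-\E\langle A_i\nabla\chi_R(Y_i),X\rangle .
\]
Let $R\to\infty$, using Fatou's lemma on the left and dominated convergence on the right. This gives
\[
\E\tr(A_iH_i^{-1})\le\E\langle A_i\nabla V_i(Y_i),X\rangle .
\]
The function $H\mapsto\tr(A_iH^{-1})$ is convex on positive definite matrices, so the left side is at least $\tr(A_i\bar H_i^{-1})$. Sum with weights $w_i$, and apply the Cauchy--Schwarz inequality with \eqref{eq:moments}:
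\[
\Lambda\le\E|X|^2+\sum_iw_i\,\E\langle A_i\nabla V_i(Y_i)-Y_i,\,X\rangle\le\E|X|^2+\theta\tau .
\]
Substituting in \eqref{eq:gap} yields
\[
2\big(F(\nu)-F(\nu_\star)\big)\le\frac{\theta\,\E|X|^2+\theta\tau}{1-\theta}\le\frac{2\theta\tau}{1-\theta},
\]
which is the stated bound.

By Lemma~\ref{lem:basic}(i) and \ref{F:limit}, $\lim_tF(\nu_t)$ is the value of $F$ at a Karcher mean, so it obeys the same bound. If $\theta=0$, every Karcher mean minimizes $F$ and hence equals $\nu_\star$. Then \ref{F:limit} gives $W_2(\nu_t,\nu_\star)\to0$.
\end{proof}

\end{document}
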